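# Polytopes on which the gravitational method has slow starts for every objective and every preconditioner

Claude

*Autonomous unpublished manuscript*

We show that for each $n\ge3$ there is a polytope in $\mathbb R^n$, of size polynomial in $n$, with the following property. For every nonzero objective and after every linear change of variables, the steepest descent gravitational method, run with a sufficiently small drop from a uniformly random interior point, takes at least $2^n$ steps on average. In each fixed dimension $n\ge 3$, a second construction with $m$ constraints forces $\Omega(m^{\lfloor n/2\rfloor})$ steps in the same sense. This is the largest possible order for a stage of the method. Both constructions are probabilistic.

*Keywords.* Gravitational method, steepest descent, preconditioning, lower bound, touching constraints.

## 1. Introduction

The *gravitational method* of Murty [14] solves the linear program

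$$\text{minimize } c\cdot x\quad\text{subject to}\quad x\in K=\{x: Ax\ge b\} \tag{1}$$

by following the center of a ball of radius $\varepsilon$, the *drop*, as it sinks inside $K$. Chang and Murty [5] proved that its steepest descent version, SDGM, is finite, because no set of touching constraints recurs within a stage. They also proved finiteness for two variants, MGM1 and MGM2. The path of SDGM is a gradient flow, a viewpoint recently developed for linear and quadratic programs in [9]. Morin, Prabhu and Zhang [12] showed that the gravitational method is exponential in the worst case.

A worst-case example fixes an objective and a coordinate system, and the method is sensitive to both. The substitution $x=T\hat x$, where $T$ is a nonsingular matrix called the *preconditioner*, gives an equivalent problem but a different path. Rescaling can turn an exponential method into a polynomial one [6]. One might therefore hope to improve finiteness to a polynomial bound after suitable preconditioning, at least for favorable objectives and on average over starting points.

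In this paper we show that this is impossible for small drops, even when both $T$ and $c$ are chosen with full knowledge of $K$.

(1) For $n\ge3$ there is a polytope of size polynomial in $n$ on which, for *every* $c\ne0$ and *every* $T$, the mean number of steps from a uniformly random start is at least $2^n$. The drop must satisfy $\varepsilon\|T\|\le 2^{-Cn\log n}$ for an absolute constant $C$ (Theorem 7.4).

(2) For fixed $n\ge3$ and all large $m$, there is a polytope with at most $m$ constraints on which, for every $c\ne 0$ and $T$, a sufficiently small drop needs $\Omega(m^{\lfloor n/2\rfloor})$ steps from a constant fraction of all starts. A stage of SDGM never takes more than $O(m^{\lfloor n/2\rfloor})$ steps (Theorem 8.2).

(3) In both cases, for every $c\neq0$ and $T$ there is a nonempty open set of starts from which the lower bound holds for every radius that the method allows.

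(4) The lower bounds apply to SDGM, MGM1 and MGM2 alike.

The closest earlier results concern edge paths. Black [2] constructs, for each given norm, an exponential instance for the steepest edge rule. He also gives one instance that serves all norms in which the coordinate vectors have length one. Black and Xue [3] construct a polytope and an objective for which all coherent monotone paths are exponentially long. Like them, we plant many copies of a hard block so that one copy is always encountered. In these results the objective is part of the construction, whereas here it is arbitrary and may, for example, be normal to a facet.

Our hard block is a variant of the long parametric paths of Murty [13] and Amenta and Ziegler [1]. The monotonicity argument in Section 6 is standard for sweeping processes [11]. The use of a few random samples against a whole algebraic family goes back to Heintz and Schnorr [8].

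## 2. Overview of the construction

Unlike the simplex method, the drop can slide along faces of high dimension. Take $k$ slabs $|b_i\cdot x|\le1$, and choose one wall from each. The drop slides along the intersection of the chosen walls if their $k$ reaction forces are positive. Replacing a wall by the opposite one reverses the sign of its force and leaves the other forces unchanged. So if no force vanishes, one of the $2^k$ choices carries the drop.

We corrugate the walls very slightly, turning each of these intersections into a *gutter* with exponentially many bends (Section 5). If the forces are well balanced, every small drop released in a certain nearby ball enters the gutter and follows all its bends (Section 6).

For given $c$ and $T$, slightly randomized slabs have well balanced forces with probability at least $1/2$, however ill conditioned $T$ is. Since $c$ and $T$ have only $O(n^2)$ parameters, polynomially many slab systems suffice for all of them. When $k\le n/2$, the systems can be placed so that they do not obstruct one another (Section 7). In fixed dimension we can take $k=n-1$, using many small cones in place of slabs (Section 8).

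## 3. Notation

Vectors are columns, and rows of matrices are treated as vectors.

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm, or the corresponding operator norm |
| $G$ | the positive definite matrix $TT^{\mathsf T}$ |
| $\rho$ | the *size* $\varepsilon\Vert T\Vert$ of the drop, its longest semiaxis in $x$-coordinates |
| $B$ | a *frame*: a matrix with $k+1\ge2$ independent rows $b_0,\dots,b_k\in\mathbb R^n$, each of norm at most 2 |
| $z$ | local coordinates $(z_0,\dots,z_k)$, with unit vectors $e_0,\dots,e_k$ |
| $\lvert z\rvert$ | the sum $\lvert z_1\rvert+\dots+\lvert z_k\rvert$, which omits $z_0$ |
| $h$ | $\lceil k/2\rceil$ |
| $r$ | a positive integer controlling the number of corrugations |

## 4. The path of the preconditioned drop

We apply the method in the variables $\hat x$ and describe it in the variables $x$. The center of the drop is confined by

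$$A_i\cdot x\ge b_i+\varepsilon\|T^{\mathsf T}A_i\|\qquad\text{for all } i. \tag{2}$$

The last term is the *offset* of the constraint, and it is at most $\rho\|A_i\|$. A constraint is *touching* when (2) is tight. A radius is *admissible* for an interior start $x^0$ if all of (2) is strict at $x^0$, as required in [5, Section 4]. We also allow $\varepsilon=0$.

By [5, Lemma 6.3] and complementary slackness, time can be chosen so that during each step of SDGM

$$x'(t)=G(a-c), \tag{3}$$

where $a$ is a nonnegative combination of rows that are touching throughout the step. In particular $a\cdot x'=0$.

The same holds for MGM1 and MGM2, whose residuals are orthogonal to projection faces generated by touching rows [5, Section 9]. Their steps of length zero only increase the step count. We regard a halted drop as satisfying (3) forever with $a=c$.

The lower bounds use only (2) and (3). A *run* means the first stage of any of the three methods, with an admissible radius.

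## 5. A corrugated gutter

Fix $0<\kappa\le1/4$, and put

$$\delta=\kappa/(8r^2),\qquad \omega=\delta^{h+1}<\kappa/2.$$

The *tier* of the index $i$ is $\lceil i/2\rceil$. Define affine functions

$$s_1=z_0/\delta,\qquad s_{p+1}=r+r(z_{2p-1}-z_{2p})/\delta^{p+1}\quad(1\le p<h).$$

For each $i\in\{1,\dots,k\}$, of tier $p$, and each $j\in\{0,\dots,2r\}$ with $i+j$ odd, impose

$$z_i+\kappa(z_{2p-3}+z_{2p-2})\ \ge\ \delta^{p+1}(2js_p-j^2). \tag{4}$$

For $p=1$ the term containing $\kappa$ is omitted. There are at most $k(r+1)$ inequalities, and each can be written as

$$z_i+\zeta\cdot z\ge\zeta',\qquad \|\zeta\|_1\le2\kappa,\quad|\zeta'|\le\kappa, \tag{5}$$

where $\zeta$ is supported on the preceding tier. For $p\ge2$, its two entries are $\kappa\mp2jr\delta\ge\kappa/2$.

Now add arbitrary offsets from $[0,\omega]$ to the right sides of (4). Given $z_0$, give $z_1,z_2,\dots,z_k$ in turn the smallest values allowed. This defines a polygonal curve $\Gamma$, the *gutter*. We write $\Gamma^0$ for the gutter with zero offsets.

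**Lemma 5.1.**

(a) *On $\Gamma$, if $|z_0|\le1$ then $|z_i|\le4\kappa$ for all $i\ge1$.*

(b) *A tangent vector $v$ of $\Gamma$ with $|v_0|=1$ has $|v_i|\le2\kappa$ for all $i\ge1$.*

(c) *A polygonal path that traverses the arc $0\le z_0\le\kappa$ of $\Gamma$ has more than $r^h$ segments.*

**Proof.** Parts (a) and (b) follow from (5) by induction on the tier.

For (c), let $F_{\rm e}(s)$ and $F_{\rm o}(s)$ be the maxima of $2js-j^2=s^2-(s-j)^2$ over the even and the odd $j\in\{0,\dots,2r\}$, respectively. On $[0,2r]$ their difference is $1$ at even integers, $-1$ at odd integers, and linear in between. On $\Gamma^0$ we have

$$s_{p+1}=r\bigl(1+F_{\rm e}(s_p)-F_{\rm o}(s_p)\bigr).$$

Hence, as $z_0$ runs through $[0,2r\delta]\subset[0,\kappa]$, the function $s_h$ sweeps $[0,2r]$ exactly $(2r)^{h-1}$ times. Mark the $r(2r)^{h-1}+1$ values of $z_0$ in this interval at which $s_h$ is an even integer. Consecutive marks have different values of $s_h$.

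At equal $z_0$, the coordinates of $\Gamma$ and $\Gamma^0$ differ by at most $2\omega$, again by induction from (5). So their values of $s_h$ differ by at most $4r\omega/\delta^h\le1/2$.

Consider $\Gamma$ at a mark with value $j$. There $(s_h-j)^2\le1/4$, while $(s_h-j')^2\ge9/4$ for every other even $j'$. Offsets are at most $\delta^{h+1}$, so $j$ is the only tight inequality of the family $i=2h-1$.

At every point of $\Gamma$, some inequality of this family is tight. If $\Gamma$ were straight between consecutive marks, one of them would be tight on a subinterval, and hence at both marks. This is impossible. So no segment of the traversal contains two marks. $\square$

## 6. Capture of the drop by a gutter

Fix $0<R\le1/2$ and $\Lambda\ge1$, and set

$$\alpha=\frac R{100\Lambda^2},\qquad \beta=\frac\alpha{20k\Lambda},\qquad \kappa=\frac\beta{10}. \tag{6}$$

We use repeatedly that $k\Lambda^2\kappa\le10^{-4}$.

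Let $K$ be a polytope whose constraint rows have norm at most 3. A frame $B$ and a point $x^*$ form a *site* of $K$ if:

(i) the constraints of $K$ include (4) in the coordinates $z=B(x-x^*)$;

(ii) at every $x$ with $\|x-x^*\|\le R$ that satisfies these inequalities, all other constraints of $K$ have slack at least $\kappa/2$.

Given $c$ and $G$, define

$$q=(BGB^{\mathsf T})^{-1},\qquad \Pi=GB^{\mathsf T}q,\qquad \gamma=\Pi^{\mathsf T}c,\qquad \bar y=G(B^{\mathsf T}\gamma-c).$$

Let $\pi_0,\dots,\pi_k$ be the columns of $\Pi$. Write $\langle v,v'\rangle=v^{\mathsf T}qv'$, with norm $\|\cdot\|_q$. If $\gamma_0\ne0$, put

$$d=-\operatorname{sgn}(\gamma_0)e_0,\qquad f_i=e_i-(\gamma_i/\gamma_0)e_0,\qquad \eta_i=\langle d,f_i\rangle\quad(1\le i\le k).$$

Up to a common positive factor, the $\eta_i$ are the reaction forces of the uncorrugated walls $z_i=0$. We call $B$ *regular* for $(c,G)$ if $\gamma_0\neq0$ and

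$$|\gamma_i|\le\Lambda|\gamma_0|,\qquad \|\pi_i\|\le\Lambda\qquad(0\le i\le k), \tag{7}$$

$$|\eta_j|\le\Lambda|\eta_i|,\qquad \|f_j\|_q^2\le\Lambda|\eta_i|\qquad(1\le i,j\le k), \tag{8}$$

$$q_{00}\|\bar y\|\le\Lambda|\gamma_0|. \tag{9}$$

We call it *stable* if in addition all $\eta_i$ are positive.

For the rest of this section, consider a site with a stable frame and a run with $\rho\le\omega/3$. All offsets then lie in $[0,\omega]$. Let $\Gamma$ be the corresponding gutter.

Multiplying $c$ and $T$ by positive scalars, with $\rho$ held fixed, changes neither the path nor stability. So assume $|\gamma_0|=q_{00}=1$, and let $\mu=\min_i\eta_i>0$. Then

$$\|d\|_q=1,\quad \gamma\cdot d=-1,\quad \mu\le\eta_i\le\Lambda\mu,\quad \|f_i\|_q^2\le\Lambda\mu,\quad \|f_i\|_q\le\Lambda.$$

The last bound follows from $\|f_i\|_q^2\le\Lambda\eta_i\le\Lambda\|f_i\|_q$. Every vector decomposes as

$$v=-(\gamma\cdot v)\,d+\sum_{i\ge1}v_if_i. \tag{10}$$

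Call $\ell=\gamma\cdot z$ the *height*. By Lemma 5.1(b), a tangent $v$ of $\Gamma$ with $v_0=d_0$ has $\gamma\cdot v\le-1/2$. So $\Gamma$ has exactly one point $\Gamma(\ell)$ at each height, and on each of its pieces

$$\hat v:=-\frac{d\Gamma}{d\ell}=d+\sum_{i\ge1}\hat v_if_i,\qquad|\hat v_i|\le4\kappa. \tag{11}$$

Let $z(t)$ and $\ell(t)$ refer to the center of the drop, and put $\Delta(t)=z(t)-\Gamma(\ell(t))$.

**Lemma 6.1.** *While $\|x(t)-x^*\|\le R$, the following hold except at breakpoints:*

(a) $x'=\Pi z'+\bar y$ *and* $\ell'\le-1/4$;

(b) $\sum_{i\ge1}\eta_iz_i'\le\mu|\ell'|$;

(c) *if $\Delta\ne0$, then* $(\|\Delta\|_q)'\le-\tfrac12\sqrt{\mu/\Lambda}\,|\ell'|$.

**Proof.** By (ii), only inequalities (4) of the site can be touching. So in (3) we have $a=B^{\mathsf T}w$, where $w$ is a nonnegative combination of the $z$-gradients of touching inequalities, and $w\cdot z'=0$. Consequently

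$$qz'=w-\gamma,\qquad x'=\Pi z'+\bar y,\qquad \ell'=-\|z'\|_q^2. \tag{12}$$

Let $\bar v=d+4\kappa\sum_if_i$. Then $\bar v_i=4\kappa$ for $i\ge1$, and $\|\bar v\|_\infty\le2$. By (5), $w\cdot\bar v\ge0$, so

$$1\le(w-\gamma)\cdot\bar v=\langle z',\bar v\rangle\le\|z'\|_q\|\bar v\|_q.$$

Since $\|\bar v\|_q\le1+4\kappa k\Lambda\le2$, part (a) follows. In particular the drop cannot halt here.

The vector $y=z'/|\ell'|$ has $\gamma\cdot y=-1$ and $\|y\|_q=1/\|z'\|_q\le\|\bar v\|_q$. By (10),

$$1+2\sum_{i\ge1}\eta_iy_i\le\|y\|_q^2\le\|\bar v\|_q^2\le1+(8\kappa k+16\kappa^2k^2)\Lambda\mu\le1+2\mu.$$

This proves (b).

For (c), note that $\gamma\cdot\Delta=0$. Hence $\Delta=\sum_{i\ge1}\Delta_if_i$, and

$$\|\Delta\|_\infty\le\Lambda|\Delta|,\qquad \|\Delta\|_q\le\sqrt{\Lambda\mu}\,|\Delta|. \tag{13}$$

The inequalities that make up $w$ are tight at $z$ and hold on $\Gamma$, offsets included. Therefore $\langle z',\Delta\rangle=w\cdot\Delta\le0$.

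Conversely, each family $i$ has an inequality that is tight at $\Gamma(\ell)$ and holds at $z$. By (5) and (13), $\Delta_i\ge-2\kappa\Lambda|\Delta|$. With (11) this gives

$$\langle\hat v,\Delta\rangle\ge\sum_{i\ge1}\eta_i\Delta_i-4\kappa k\Lambda\mu|\Delta|\ge(1-4\kappa k\Lambda^2-4\kappa k\Lambda)\mu|\Delta|\ge\tfrac12\mu|\Delta|.$$

Since $\Delta'=z'-|\ell'|\hat v$, we obtain $\langle\Delta',\Delta\rangle\le-\frac12\mu|\Delta|\,|\ell'|$. Now divide by $\|\Delta\|_q$ and use (13). $\square$

Part (c) draws the drop into the gutter, but in a norm that may be arbitrarily distorted. Part (b) keeps the drop near the site in the meantime.

**Theorem 6.2.** *Suppose $K$ has a site whose frame is stable for $(c,G)$. Then $K$ has a boundary point $x^c$ such that every run with $\rho\le\omega/3$ that starts within distance $\beta$ of $x^c$ takes more than $r^h$ steps.*

**Proof.** Let $z^c$ be the point of $\Gamma^0$ with $z_0=2\alpha\gamma_0$, and let $x^c=x^*+\Pi z^c$. Then $\|x^c-x^*\|\le\Lambda(2\alpha+4k\kappa)<R-\beta$. By (ii), $x^c$ is a boundary point of $K$.

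For a start within $\beta$ of $x^c$ we have $\|z(0)-z^c\|_\infty\le2\beta$. Therefore

$$|z(0)|\le3k\beta,\qquad \alpha\le\ell(0)\le3\alpha.$$

Let $t_1$ be the first time at which $\ell=-\alpha$ or $\|x-x^*\|=R$. By Lemma 6.1(a), $t_1\le16\alpha$.

For $t\le t_1$ we have $\|z\|_\infty\le2R\le1$, so (5) gives $z_i\ge-3\kappa$ for $i\ge1$. Integrating Lemma 6.1(b),

$$\mu|z|\le\sum_{i\ge1}\eta_iz_i+6k\Lambda\mu\kappa\le\mu\bigl(\Lambda|z(0)|+4\alpha+6k\Lambda\kappa\bigr)\le5\mu\alpha.$$

Thus $|z_0|\le3\alpha+5\Lambda\alpha$ and $\|z\|_1\le13\Lambda\alpha$.

By Lemma 6.1(a), the vector $x-x^*-\Pi z-t\bar y$ is constant. Its initial value $(x^0-x^c)-\Pi(z(0)-z^c)$ has norm at most $\beta+2(k+1)\Lambda\beta\le\alpha$. Using (7) and (9),

$$\|x-x^*\|\le13\Lambda^2\alpha+16\Lambda\alpha+\alpha<R.$$

It follows that $\ell(t_1)=-\alpha$.

By Lemma 5.1(a), the arc $|z_0|\le1$ of $\Gamma$ covers all heights in $[-3\alpha,3\alpha]$. Hence $|\Delta(0)|\le3k\beta+4k\kappa\le4k\beta$. By Lemma 6.1(c) and (13), $\Delta$ vanishes once the height has fallen by $2\Lambda|\Delta(0)|<\alpha/2$, and it stays zero until $t_1$.

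So $z(t)$ follows $\Gamma$ from height $\alpha/2$ to height $-\alpha$. This includes the arc $0\le z_0\le\kappa$, on which $|\ell|\le5k\Lambda\kappa<\alpha/2$. Each step is a segment in the coordinates $z$, so Lemma 5.1(c) completes the proof. $\square$

## 7. An exponential bound with polynomially many constraints

### 7.1. Random frames

Let $n\ge3$ and $k=\lfloor n/2\rfloor$, so that $k+1<n$ and $h=\lfloor(n+2)/4\rfloor$. For a positive integer $L$, to be fixed in Lemma 7.3, put

$$H=12n^2,\quad R=\frac1{20L^2},\quad \tau=\frac R{2n^2H},\quad \theta=\Bigl(\frac{\tau^2}{48n}\Bigr)^3,\quad \Lambda=\frac3{\theta^2}.$$

Choose $u$ uniformly from $\{1/L,2/L,\dots,1\}$, and let $v(u)=(1-u^2,\,2u)/(1+u^2)$. This is a unit vector, and for distinct values $u,u'$,

$$0\le v(u)\cdot v(u')=1-\frac{2(u-u')^2}{(1+u^2)(1+u'^2)}\le1-10R. \tag{14}$$

For $1\le i\le k$, let $\bar b_i\in\mathbb R^n$ carry $v(u)$ in positions $2i-1,2i$ and zeros elsewhere. Let $\bar b_0$ carry $(-v_2,v_1)$ in positions $1,2$ and zeros elsewhere. These orthonormal vectors are the rows of a matrix $\bar B$.

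The *random frame* is $B=\bar B+\tau\Xi$, where the entries of $\Xi$ are independent and uniform on $\{1,\dots,H\}$. Since

$$\|B-\bar B\|\le R/(2n), \tag{15}$$

$B$ is a frame with all singular values at least $1/2$.

**Lemma 7.1.** *Let $P$ be a nonzero homogeneous polynomial of degree at most 3 in at most $2n$ variables, of degree at most 2 in each. Let the variables be independent, each uniform on $H$ points of $[-2,2]$ spaced $\tau$ apart. With probability at least $1-6/H$, the value of $|P|$ is at least $\theta$ times its maximum over the cube with sides $[-2,2]$.*

**Proof.** Suppose a univariate polynomial of degree at most 2 has a coefficient of absolute value at least $M$. Then it is smaller than $\tau^2M/12$ in absolute value at no more than two of the $H$ points. Otherwise, Lagrange interpolation at three such points would make all its coefficients smaller than $M$.

Take a monomial of $P$ whose coefficient has the largest absolute value, $M$. Fix the variables that do not occur in it. By homogeneity, its coefficient is unchanged. Substitute the remaining variables, at most three, one at a time. Each time, apply the univariate statement to the coefficient of what remains of the monomial.

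With probability at least $1-6/H$ we get $|P|\ge(\tau^2/12)^3M$. On the cube, $|P|\le(4n)^3M$. $\square$

**Lemma 7.2.** *For every $c\ne0$ and positive definite $G$, the random frame is regular with probability at least $1/2$.*

**Proof.** Condition on $u$. For $I\subset\{0,\dots,k\}$, let $B_I$ consist of the rows in $I$, and let $E$ consist of the others. Put

$$G_I=G-GE^{\mathsf T}(EGE^{\mathsf T})^{-1}EG,$$

with $G_I=G$ if $E$ is empty, and write $G_i$ for $G_{\{i\}}$. This matrix is positive semidefinite, its kernel is the row space of $E$, and it does not depend on $B_I$. Block inversion gives

$$q_{II}=(B_IG_IB_I^{\mathsf T})^{-1},\qquad (\pi_i)_{i\in I}=G_IB_I^{\mathsf T}q_{II},\qquad \gamma_I=q_{II}B_IG_Ic. \tag{16}$$

We apply Lemma 7.1 a total of $k^2+3k+3\le n^2$ times. Each time, we condition on the rows that determine the polynomial. An application *fails* if the polynomial is nonzero and the conclusion of the lemma is false. With probability at least $1-6n^2/H=1/2$ none fails, and we assume this.

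*Step 1.* For each $j$, use at $b_j$ a nonzero linear form that vanishes on $c,b_0,\dots,b_{j-1}$. This shows that $c,b_0,\dots,b_k$ are independent. Hence $G_Ic\ne0$ for every $I$.

*Step 2.* For each $i$, use the form $x^{\mathsf T}G_ix$ at $b_i$. This gives $b_i^{\mathsf T}G_ib_i\ge\theta\|G_i\|$, and so $\|\pi_i\|\le2/\theta$ by (16).

*Step 3.* For $I=\{0,i\}$, let

$$P(x,y)=(x^{\mathsf T}G_Ic)(y^{\mathsf T}G_Iy)-(x^{\mathsf T}G_Iy)(y^{\mathsf T}G_Ic).$$

Since $G_I$ has rank at least 2, some $y$ has $y^{\mathsf T}G_Ic=0<y^{\mathsf T}G_Iy$. Then $P(c,y)>0$, so $P$ is nonzero.

By (16), $\gamma_0$ and $\gamma_i$ equal $P(b_0,b_i)$ and $P(b_i,b_0)$ divided by the same positive determinant. Using $P$ at $(b_0,b_i)$ gives $\gamma_0\ne0$ and $|\gamma_i|\le|\gamma_0|/\theta$. Together with Step 2, this proves (7).

*Step 4.* Let $\tilde\gamma$ be defined like $\gamma$, but from the rows $b_1,\dots,b_k$ alone. The argument of Step 3, applied to each ordered pair of these rows, gives $|\tilde\gamma_j|\le|\tilde\gamma_i|/\theta$.

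The vector $\gamma-(\gamma_0/q_{00})qe_0$ has zeroth coordinate 0. Its image under $BGB^{\mathsf T}$ agrees with $BGc$ in coordinates $1,\dots,k$. So it equals $(0,\tilde\gamma)$, and

$$\eta_i=\frac{q_{00}\gamma_i-\gamma_0q_{0i}}{|\gamma_0|}=\frac{q_{00}}{|\gamma_0|}\tilde\gamma_i. \tag{17}$$

Hence $|\eta_j|\le|\eta_i|/\theta$.

*Step 5.* For $I=\{0,i\}$, let $(\chi_0,\chi_i)=B_IG_Ic$. Using the form $x\cdot G_Ic$ at $b_i$ gives $\chi_i\ne0$ and $|\chi_0|\le|\chi_i|/\theta$. By (16),

$$\chi_0\langle e_0,f_i\rangle+\chi_i\langle e_i,f_i\rangle=\gamma\cdot f_i=0.$$

Therefore

$$\|f_i\|_q^2=-\Bigl(\frac{\chi_0}{\chi_i}+\frac{\gamma_i}{\gamma_0}\Bigr)\langle e_0,f_i\rangle\le\frac2\theta|\eta_i|.$$

Together with Step 4, this proves (8).

*Step 6.* By (16), $b_0\cdot G_0c=\gamma_0/q_{00}$. Eliminating the row $b_0$ last gives

$$\bar y=-G_\emptyset c=-G_0c+(b_0\cdot G_0c)\pi_0.$$

Using the form $x\cdot G_0c$ at $b_0$ gives $\|G_0c\|\le|b_0\cdot G_0c|/\theta$. So $q_{00}\|\bar y\|\le3|\gamma_0|/\theta$, which proves (9). $\square$

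### 7.2. One list of frames for all objectives and preconditioners

We use two published results.

- Suppose membership in a family of sets with $p$ real parameters is decided by a Boolean formula in $s$ polynomial equations and inequalities of degree at most $g$. Then the family has VC dimension at most $2p\log_2(8egs)$ [7].
- Suppose a family of subsets of a finite probability space has VC dimension at most $D$, where $D\ge1$. Then, with probability at least $3/4$, a sample of $O(D)$ independent points meets every member of probability at least $1/2$ [4].

**Lemma 7.3.** *For some $N=O(n^2\log n)$ and $L=2N^2$, there are $N$ frames of the above form, with distinct values of $u$, such that for every $c\ne0$ and $G$ at least one is regular.*

**Proof.** After squaring and clearing denominators, regularity is a Boolean combination of $O(n^2)$ polynomial conditions of degree $O(n)$ in $(B,c,G)$. The sets of regular frames, indexed by $(c,G)$, therefore have VC dimension $O(n^2\log n)$. This bound does not depend on $L$ or $\Lambda$.

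By Lemma 7.2, with probability at least $3/4$, a sample of $N=O(n^2\log n)$ random frames meets all these sets. Two values of $u$ coincide with probability at most $N^2/(2L)=1/4$. $\square$

### 7.3. The polytope

Take $\kappa$ from (6). For each frame of Lemma 7.3, impose (4) with

$$z_0=b_0\cdot x,\qquad z_i=1\pm b_i\cdot x\quad(i\ge1),$$

for all choices of signs. An inequality (4) involves at most three of $z_1,\dots,z_k$, so it yields at most eight constraints. Add the bounds $-2\le x_j\le2$, and call the resulting polytope $K$. The origin is an interior point, and all rows have norm at most 3.

**Theorem 7.4.** *There is an absolute integer constant $C$ with the following property. For all $n\ge3$ and $r\ge1$, the polytope $K$ has at most $Cn^3r\log n$ constraints, with rational coefficients of at most $Cn\log(nr)$ bits. For every $c\ne0$ and nonsingular $T$, there is an open set $X\subset K$ such that:*

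(a) $\operatorname{vol}X\ge n^{-Cn}\operatorname{vol}K$;

(b) *every run from $X$ with $\varepsilon\|T\|\le(nr)^{-Cn}$ takes more than $r^{\lfloor(n+2)/4\rfloor}$ steps;*

(c) *on a nonempty open subset of $X$, the same bound holds for every admissible radius.*

*In particular, for $r=(2n^C)^5$ the size of $K$ is polynomial in $n$. For every $c\ne0$ and $T$, runs from a uniformly random start with radii as in (b) then take at least $2^n$ steps on average.*

**Proof.** There are at most $8Nk(r+1)+2n$ constraints. The numbers $R,\tau,\beta,\kappa$ are rationals with $O(\log n)$ bits that do not depend on $r$. This gives the size bounds. It also gives $\beta\ge n^{-O(1)}$ and $\omega/3\ge(nr)^{-Cn}$.

Given $c$ and $T$, take a regular frame $B$ from the list. For $i\ge1$, negating the row $b_i$ negates $\eta_i$, preserves the other $\eta_j$, and preserves regularity. So for some $\sigma\in\{\pm1\}^k$, the frame with rows $b_0,-\sigma_1b_1,\dots,-\sigma_kb_k$ is stable.

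Let $\bar x=\sum_i\sigma_i\bar b_i$, so that $\bar B\bar x=(0,\sigma)$ and $\|\bar x\|=\sqrt k$. By (15), there is a point $x^*$ with $Bx^*=(0,\sigma)$ and $\|x^*-\bar x\|\le R$. We claim that the stable frame and $x^*$ form a site.

The local coordinates are $z_0=b_0\cdot x$ and $z_i=1-\sigma_ib_i\cdot x$, so (i) holds. For (ii), let $x$ satisfy these inequalities, with $\|x-x^*\|\le R$. There are three kinds of other constraints.

*Constraints of the same frame with other signs.* Changing a sign increases the variable concerned by $2\sigma_ib_i\cdot x\ge2(1-2R)\ge1$. Its coefficient in (5) is at least $\kappa/2$. So the slack is at least $\kappa/2$.

*Constraints of another frame $B'$.* By (14) and (15), for $i\ge1$,

$$|b_i'\cdot x|\le|\bar b_i'\cdot\bar x|+\|b_i'-\bar b_i'\|\,\|\bar x\|+2\|x-\bar x\|\le(1-10R)+R+4R.$$

So the leading variable in (5) is at least $5R$, and all variables are at most $3n$ in absolute value. The slack is at least $5R-\kappa-6n\kappa\ge\kappa/2$.

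*The bounds on $x_j$.* These have slack at least $1-2R$.

This proves the claim. Take $x^c$ from Theorem 6.2, and let $X$ be the set of interior points of $K$ at distance less than $\beta$ from $x^c$. Then (b) holds.

The diameter of $K$ is at most $4\sqrt n$. So $X$ contains the interior of the copy of $K$ shrunk toward $x^c$ by the factor $\beta/(4\sqrt n)$, which proves (a).

As the start tends to the boundary point $x^c$, the supremum of the admissible radii tends to zero. So (c) follows from (b).

Finally, $5h\ge n$, so $r=(2n^C)^5$ gives $n^{-Cn}r^h\ge2^n$. $\square$

## 8. The exact order in fixed dimension

Fix $n\ge3$ and let $k=n-1$, so that $h=\lfloor n/2\rfloor$. In this section constants may depend on $n$, and the data are real. The parameters $\theta$, $R$ and $\Lambda$ are chosen anew.

Let $Q=G^{-1}$, and consider the quadratic map

$$W(y)=(y^{\mathsf T}Qy)\,c-(c\cdot y)\,Qy.$$

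It satisfies $W(y)\cdot y=0$, and it is nonzero at every nonzero $y\perp c$. Scale $c$ and $Q$ so that $\|c\|=1$ and $\max_{\|y\|=1}\|W(y)\|=1$. Then

$$f^{\mathsf T}Qf=\|W(f)\|\le\|f\|^2\qquad\text{whenever } c\cdot f=0. \tag{18}$$

Let $\mathcal P$ be the compact set of all pairs $(c,W)$ with these normalizations, where $W$ is now any homogeneous quadratic map satisfying $W(y)\cdot y=0$. For each pair, both $c\cdot y$ and $W(y)$ are nonzero for almost every unit vector $y$. By compactness, there is $\theta>0$ such that, for every pair, $|c\cdot y|\ge2\theta$ and $\|W(y)\|\ge2\theta$ on at least half of the unit sphere.

Write an orthogonal matrix as $O=(y,\nu,O')$, where $y$ and $\nu$ are its first two columns. For $\lambda>0$, call $O$ *good* for $(c,W)$ if

$$|c\cdot y|\ge\theta,\qquad\|W(y)\|\ge\theta,\qquad\Bigl\|\frac{W(y)}{\|W(y)\|}-\nu\Bigr\|\le\frac\lambda{4n}. \tag{19}$$

**Lemma 8.1.** *For some $0<\lambda\le1/2$ there is a finite set of orthogonal matrices, with second columns at mutual distance at least $4\lambda$, that contains a good matrix for every pair in $\mathcal P$.*

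**Proof.** Call $O$ *very good* if (19) holds with the bounds $2\theta$, $2\theta$ and $\lambda/(8n)$. Under Haar measure, given $y$, the column $\nu$ is uniform on the unit sphere of $y^\perp$. So for each pair, the very good matrices have measure $\Omega(\lambda^{n-2})$.

Take a net of $\mathcal P$ of mesh $\theta\lambda/(8n)$, measuring $W$ in the supremum norm on the sphere. It can be chosen with $\lambda^{-O(1)}$ members. A matrix that is very good for a member is good for all pairs within the mesh of it. So it suffices to serve the members of the net.

Draw a Poisson process of orthogonal matrices, with intensity $\lambda^{1-n}$ times Haar measure. Keep a matrix if no other drawn matrix has its second column within $4\lambda$.

Partition the unit sphere into the Voronoi cells of a maximal $\lambda/2$-separated set. Color the cells with $O(1)$ colors so that cells of the same color have disjoint $4\lambda$-neighborhoods.

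Fix a member of the net. For a cell $Z$, let $p_Z$ be the measure of the very good matrices with $\nu\in Z$. Let $E_Z$ be the event that exactly one drawn matrix has $\nu$ in the neighborhood of $Z$, and that this matrix is very good with $\nu\in Z$. Such a matrix is kept.

The neighborhood has measure $O(\lambda^{n-1})$, so $\Pr(E_Z)=\Omega(\lambda^{1-n}p_Z)$. For some color these probabilities sum to $\Omega(1/\lambda)$, and the events of one color are independent. Hence no very good matrix is kept with probability at most $\exp(-\Omega(1/\lambda))$. For small $\lambda$, a union bound over the net completes the proof. $\square$

**Theorem 8.2.** *For each $n\ge3$ there is $a_n>0$ with the following property. For all large $m$, there are a polytope $K\subset\mathbb R^n$ with at most $m$ constraints and a number $\rho_0>0$ such that, for every $c\ne0$ and nonsingular $T$:*

(a) *from an open set of starts of volume at least $a_n\operatorname{vol}K$, every run with $\varepsilon\|T\|\le\rho_0$ takes at least $a_nm^{\lfloor n/2\rfloor}$ steps;*

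(b) *on a nonempty open subset of these starts, the same bound holds for every admissible radius.*

*Conversely, a stage of SDGM on any polytope in $\mathbb R^n$ with $m$ constraints takes $O(m^{\lfloor n/2\rfloor})$ steps.*

**Proof.** Let $g_1,\dots,g_{n-1}$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{n-2}$. To each matrix of Lemma 8.1 associate the frame and point

$$b_0=y,\qquad b_i=\nu+\lambda O'g_i,\qquad x^*=-\nu.$$

We first show that a good matrix gives a stable frame, with $\Lambda$ depending only on $n$. The frame is square, so $\Pi=B^{-1}$, $q=\Pi^{\mathsf T}Q\Pi$ and $\bar y=0$. Also $\pi_0=y$ and $\gamma_0=c\cdot y$.

The norms $\|\pi_i\|$ depend only on $n$ and $\lambda$, and $|\gamma_0|\ge\theta$. So (7) and (9) hold for a constant $\Lambda$. Since $c\cdot\Pi f_i=0$, inequality (18) bounds $\|f_i\|_q^2$ by a constant.

The definition of $\eta_i$ gives, as in (17),

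$$\eta_i=W(y)\cdot\pi_i/|\gamma_0|.$$

Here $W(y)\cdot\pi_i$ is the coefficient of $b_i$ when $W(y)$ is expanded in the rows of $B$. By (19) and $W(y)\perp y$, we can write

$$W(y)=\phi\,(\nu+\lambda O'g),\qquad \theta/2\le\phi\le1,\quad\|g\|\le1/(2n).$$

The barycentric coordinates of $g$ are $(1+(n-2)\,g\cdot g_i)/(n-1)\ge1/(2n)$. Hence $\theta/(4n)\le\eta_i\le1/\theta$. This proves (8) for a constant $\Lambda$, and the frame is stable.

Put $R=\lambda^2$, and take $\kappa$ from (6). Define $K$ by the bounds $-2\le x_j\le2$ and, for each frame, the inequalities (4) in $z=B(x+\nu)$. The origin is an interior point, and all rows have norm at most 3.

Let $\|x+\nu\|\le R$. The coordinates $z'$ of any other frame satisfy $\|z'\|_\infty\le6$ and

$$z_i'\ge\tfrac12\|\nu-\nu'\|^2-\lambda\|\nu-\nu'\|-2R\ge2R\qquad(i\ge1).$$

By (5), the constraints of that frame have slack at least $2R-13\kappa\ge\kappa/2$. The bounds on $x_j$ have slack at least $1-R$. So every frame gives a site.

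The number of frames and the radius $\beta$ depend only on $n$. We may therefore take $r=\Omega(m)$ and $\rho_0=\omega/3$. Parts (a) and (b) now follow from Theorem 6.2, exactly as in the proof of Theorem 7.4.

For the converse, the touching sets at the beginnings of the steps of a stage are distinct [5, Theorem 7.3 and its proof]. So these points lie in the relative interiors of distinct faces of the polytope (2). By the upper bound theorem [10], a polytope in $\mathbb R^n$ with at most $m$ facets has $O(m^{\lfloor n/2\rfloor})$ faces. $\square$

## 9. Scope of the bounds

**Remark 9.1.** The slow starts must depend on the preconditioner. Given an interior start $x^0$ and an optimum $x^{\rm opt}$, let $v=x^0-x^{\rm opt}$. The matrix

$$G=\frac{vv^{\mathsf T}}{c\cdot v}+I-\frac{cc^{\mathsf T}}{\|c\|^2}$$

is positive definite and satisfies $Gc=v$. With it, a drop of radius zero goes from $x^0$ to the optimum in one step.

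**Remark 9.2.** The averages in Theorems 7.4 and 8.2 concern small drops. We prove nothing about a large drop released far from the boundary, since its offsets can erase the corrugations. In growing dimension we prove that the mean is exponential, but not that most starts are slow. Finally, the sampling in Lemma 7.3 produces the polytope of Theorem 7.4 with probability at least $1/2$, and we do not have a deterministic polynomial time construction.
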